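\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\sm}{\mathsf m}
\newcommand{\sA}{\mathsf A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\N}{\mathrm N}
\newcommand{\e}{\mathrm e}
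\newcommand{\dd}{\mathrm d}
\newcommand{\hP}{\widehat P}
\newcommand{\oP}{\overline P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{The price of approximate posteriors in Bayesian online learning\\ under almost every law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing a Gibbs posterior by an approximation changes the regret of online prediction. Ohn (2026) bounded this price by a multiple of $\sum_t(\varepsilon_t\alpha_t+\alpha_t^2)$, where $\varepsilon_t$ is the contraction radius of the exact posterior and $\alpha_t$ is the Wasserstein error of the approximation. We prove a comparison theorem that contains this bound and needs no contraction. Write $A_T=\sum_{t<T}\alpha_t^2$. In well-specified models of any dimension, the term $\sum_t\varepsilon_t\alpha_t$ is replaced by a remainder of order $\sqrt{A_T\log\log A_T}$ at prior-almost every parameter. For Gibbs posteriors with i.i.d.\ data and any smooth finite-dimensional loss, the price equals its in-sample counterpart up to the same remainder, for a prevalent set of data-generating laws. Under strong convexity this gives an explicit formula, which is quadratic in the error of the posterior mean and linear in the error of the covariance. Under a central condition, the excess risk of exact Bayes replaces $\varepsilon_t^2$ at every law. In well-specified $d$-dimensional models, the parameters at which the first-order term survives with normalized size $x$ form a set of Hausdorff dimension at most $d-x^2$. Both this dimension and the iterated logarithm are attained.
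\end{abstract}

\section{Introduction}\label{sec:intro}

The predictive losses of an exact Bayesian learner add up to a negative log marginal likelihood. This identity explains its small regret, which in a regular $d$-dimensional model is $(d/2)\log T+O(1)$ \citep{clarke1990}. A learner that predicts with an approximation $Q_t$ of the posterior $\Pi_t$ loses the identity. We call the difference between the two expected regrets the \emph{price} of the approximation and denote it by $\Gamma_T$.

The best general bound on the price that we know of is Theorem~2.3 of \citet{ohn2026}. Under a second-order stability condition it reads
\begin{equation}\label{eq:ohn}
\Gamma_T\le L\sum_{t=1}^{T-1}\{\varepsilon_t\alpha_t+\alpha_t^2\},
\end{equation}
where $\varepsilon_t$ is the root mean square Wasserstein distance from $\Pi_t$ to a target $\theta^\star$, and $\alpha_t$ is that from $Q_t$ to $\Pi_t$. For accurate approximations, $\alpha_t\ll\varepsilon_t$, the first-order term $\varepsilon_t\alpha_t$ dominates. The bound therefore asks for more computation when the statistical problem is harder. If the parameter is not identifiable, it is no better than $\sum_t\alpha_t$.

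Does an algorithm actually pay the first-order term? In a well-specified model it does so only if its computational error is aligned, over many time scales, with the statistical error of the posterior. The direction of the statistical error depends on the unknown law of the data. One may thus expect that a fixed algorithm can maintain such an alignment under only a few laws.

We prove that this is so, and we determine how few. Our main theorem evaluates stability under a mixture of data-generating laws, which the analyst is free to choose, and then transfers the conclusion to the individual laws. A point mass gives \eqref{eq:ohn}. A diffuse mixture can cancel the first-order term. With $A_T=\sum_{t<T}\alpha_t^2$, the transfer then costs $O(\sqrt{A_T\log\log A_T})$ at almost every law, simultaneously for all $T$.

We use the theorem in three ways. The first concerns well-specified models, where the prior is the right mixture. The price is at most $LA_T$ plus the remainder, whatever the dimension and the contraction rate. If $\varepsilon_t\asymp t^{-\beta}$ and $\alpha_t\asymp t^{-\gamma}$ with $\beta<\gamma<1/2$, the order falls from $T^{1-\beta-\gamma}$ to $T^{1-2\gamma}$. The price is bounded as soon as $\gamma>1/2$, whereas \eqref{eq:ohn} requires $\gamma>1-\beta$.

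The second concerns Gibbs posteriors, for which no likelihood supplies a mixture. From the loss alone we construct a Gaussian perturbation of an arbitrary law, under which the predictive distribution and the empirical measure merge at a square-summable rate. It follows that for almost every law the price can be read off the training data. For strongly convex losses we obtain the price with its constants, and we identify the only first-order effect that remains.

The third concerns the exceptional parameters. We bound their Hausdorff dimension in terms of the size of the first-order term, and construct approximations for which the bound is an equality. In particular, ``almost every'' cannot be replaced by ``every''.

\subsection{Related work}

\paragraph{Regret with approximate posteriors.}
We take the setting from \citet{ohn2026}, together with two proof devices that are credited where they are used. \citet{cherief2019} bound the regret of particular online variational algorithms. \citet{digennaro2026} account for sampling error, measured in total variation, in online logistic regression with arbitrary outcomes.

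\paragraph{Approximate mixtures and merging of opinions.}
For log loss in a well-specified model, the prior average of the price is a Kullback--Leibler divergence between predictive laws \citep{aitchison1975}. \citet{li2026} study countable classes and show that an average gap $g$ can cost order $g/w$ in an environment of prior weight $w$. Pathwise comparisons of two probability forecasters through sums of R\'enyi or $\chi^2$ divergences are also classical; see \citet[Theorem~2]{vovk2009} and the references there. These works are the closest antecedents of Section~\ref{sec:well}, and the idea of a quadratic cost under the Bayes mixture belongs to them. We add a two-sided estimate of the expected price at individual parameters, with a remainder of optimal order. Their arguments use that the forecasts are normalized densities and that one forecaster is the law of the data. Neither holds in Section~\ref{sec:gibbs}.

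\paragraph{Bounds for almost every law.}
\citet{rissanen1986}, \citet{merhav1995} and \citet{barron1998} show that few parameters allow a predictor to beat the Bayes mixture, and \citet{ryabko1986} relates code length to Hausdorff dimension. For misspecified one-parameter exponential families, \citet{grunwald2005} compute the regret of the maximum likelihood plug-in, and \citet{grunwald2010} bound the regret of all plug-ins from below at almost every member of a second exponential family. Those almost-everywhere statements are lower bounds within a given family. Theorems~\ref{thm:insample} and~\ref{thm:exact} are two-sided, allow arbitrary approximations and multivariate losses, and range over all laws. Our notion of a null set follows \citet{christensen1972} and \citet{hunt1992}.

\paragraph{Technical antecedents.}
Proposition~\ref{prop:transfer} is assembled from standard tools: the supermartingale of \citet{delyon2009}, a change of measure as in \citet{russo2016}, and a discrete mixture over its parameter \citep[see][]{howard2021}. The perturbation in Section~\ref{sec:gibbs} is a logistic Gaussian process \citep{lenk1988}, which we analyze by an integration by parts in the style of \citet{diaconis1979}. Merging rates for predictive and empirical distributions are studied in other settings by \citet{berti2009}.

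\subsection{Contributions and organization}

Section~\ref{sec:main} proves the comparison theorem and derives a bound that holds at every law without contraction. Section~\ref{sec:well} removes the first-order term in well-specified models. Section~\ref{sec:gibbs} determines the price for Gibbs posteriors under almost every law. Section~\ref{sec:exceptional} gives the dimension bound and the matching examples. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\subsection{Notation}

We write $\nu f=\int f\,\dd\nu$ and $\|\nu\|_{\cF}=\sup_{f\in\cF}|\nu f|$. The Wasserstein distance of order $p$ is $\mathsf W_p$. A probability measure $Q$ on $\R^d$ has mean $m_Q$ and covariance $\Sigma_Q$. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $t$ or $T$. For $a\ge0$, put
\[
\LL(a):=\log\{1+\log(1+a)\},\qquad \Psi(a):=\sqrt{(1+a)\{1+\LL(a)\}},
\]
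so that $\Psi(a)\sim\sqrt{a\log\log a}$ as $a\to\infty$.

\section{Main results}\label{sec:main}

\subsection{Statistical setup}

Let $(\cG_t)_{t\ge0}$ be a filtration on a standard Borel sample space, and let $(\Theta,\mathsf d)$ be a Polish metric space. The observation $Z_t$ is $\cG_t$-measurable, and the loss function $\ell_t(\cdot\,;\cdot)$ is $\cG_{t-1}$-measurable. Given a prior $\Pi_0$ and $\eta>0$, the Gibbs posterior and the predictive loss are
\[
\Pi_t(\dd\theta)\propto\e^{-\eta\sum_{s\le t}\ell_s(\theta;Z_s)}\Pi_0(\dd\theta),
\qquad
\sm_t(Q;z):=-\frac1\eta\log\int\e^{-\eta\ell_t(\theta;z)}Q(\dd\theta).
\]
All normalizing integrals are assumed positive and finite. An \emph{approximation} is an adapted sequence $(Q_t)$ of probability measures on $\Theta$ with $Q_0=\Pi_0$ and $W_t:=\mathsf W_2(Q_t,\Pi_t)<\infty$. It may be randomized.

We consider a family $(\bP_\omega)_{\omega\in\Omega}$ of laws on the sample space, measurable in $\omega$. The losses and the approximation are functions on the sample space and do not depend on $\omega$. For a comparator $\theta^\star$, which may depend on $\omega$, the expected regret is
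\[
\fR_T^\omega(Q):=\sum_{t=1}^T\E_\omega[\sm_t(Q_{t-1};Z_t)-\ell_t(\theta^\star;Z_t)].
\]
The price $\fR_T^\omega(Q)-\fR_T^\omega(\Pi)$ does not involve the comparator. It equals
\begin{equation}\label{eq:delta}
\Gamma_T(\omega):=\sum_{t=1}^T\E_\omega\Delta_t,\qquad
\Delta_t:=\sm_t(Q_{t-1};Z_t)-\sm_t(\Pi_{t-1};Z_t).
\end{equation}
We set
\[
\alpha_t^2:=\E_\omega W_t^2,\qquad A_T:=\sum_{t=1}^{T-1}\alpha_t^2,\qquad
\varepsilon_t^2:=\E_\omega\mathsf W_2^2(\Pi_t,\delta_{\theta^\star}),
\]
often suppressing $\omega$. Bounds that involve $A_T$ are asserted when $A_T$ is finite. With $\cM_t(Q):=\E_\omega[\sm_t(Q;Z_t)\mid\cG_{t-1}]$, the hypothesis of \eqref{eq:ohn} is that, for all $Q,Q'$,
\begin{equation}\label{eq:ohn-stability}
\cM_t(Q')-\cM_t(Q)\le L\{\mathsf W_2(Q,\delta_{\theta^\star})\mathsf W_2(Q,Q')+\mathsf W_2^2(Q,Q')\}.
\end{equation}

\subsection{Regret under a mixture of laws}

Fix a probability measure $\mu$ on $\Omega$ and put $\bP_\mu:=\int\bP_\omega\,\mu(\dd\omega)$. A superscript $T$ on a law denotes its restriction to $\cG_T$. Suppose that $\E_\mu[\Delta_t^2\mid\cG_{t-1}]<\infty$ almost surely, and fix finite versions of
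\[
k_t:=\E_\mu[\Delta_t\mid\cG_{t-1}],\qquad v_t:=\Var_\mu(\Delta_t\mid\cG_{t-1})\ge0.
\]
Define
\[
K_T(\omega):=\E_\omega\sum_{t\le T}k_t,\qquad
I_T(\omega):=\E_\omega\sum_{t\le T}(\Delta_t-k_t),\qquad
V_T(\omega):=\E_\omega\sum_{t\le T}\frac{(\Delta_t-k_t)^2+2v_t}{3}.
\]
Thus $\Gamma_T=K_T+I_T$. The term $K_T$ is the price anticipated, one round ahead, by an observer who knows only $\mu$ and the past. We call $I_T$ the \emph{interaction}.

\begin{proposition}[Size of the interaction]\label{prop:transfer}
The following statements hold for any adapted real sequence $(\Delta_t)$ that is conditionally square integrable under $\bP_\mu$, at all $\omega$ and $T$ with $V_T(\omega)<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $|I_T(\omega)|\le\{2V_T(\omega)\KL(\bP_\omega^T\|\bP_\mu^T)\}^{1/2}$.
\item For every $\delta\in(0,1]$ there is a nondecreasing adapted sequence $\xi_T\ge0$ with $\bP_\mu(\sup_T\xi_T>x)\le\e^{-x}$ such that, with $\Lambda_T(\omega):=\E_\omega\xi_T$,
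\[
|I_T(\omega)|\le(1+\delta)\sqrt{2\{1+V_T(\omega)\}\{\Lambda_T(\omega)+2\LL(V_T(\omega))+c_\delta\}}.
\]
Here $c_\delta$ depends only on $\delta$. The function $\Lambda:=\sup_T\Lambda_T$ satisfies $\mu(\Lambda>x)\le\e^{1-x}$ for all $x\ge0$.
\end{enumerate}
\end{proposition}

\subsection{Main theorem}

\begin{assumption}[Predictive stability under the mixture]\label{ass:stability}
There are $L\ge0$ and an adapted sequence $s_t\ge0$ such that $k_{t+1}\le s_tW_t+LW_t^2$ holds $\bP_\mu$-almost surely for all $t\ge0$.
\end{assumption}

\begin{assumption}[Mean-square continuity]\label{ass:square}
There is $G>0$ such that $\E_\omega[\Delta_{t+1}^2\mid\cG_t]\le G^2W_t^2$ holds $\bP_\omega$-almost surely for all $t\ge0$ and $\omega\in\Omega$.
\end{assumption}

\begin{theorem}[Price of posterior approximation]\label{thm:main}
Let $\mu$ be any probability measure on $\Omega$. Under Assumption~\ref{ass:square} there are versions of $k_t$, and a function $\Lambda:\Omega\to[0,\infty]$ with $\mu(\Lambda>x)\le\e^{1-x}$, such that for all $\omega$ and $T$
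\begin{equation}\label{eq:two-sided}
|\Gamma_T(\omega)-K_T(\omega)|\le\Rem_T(\omega)
:=\min\Bigl\{2G\sqrt{A_T\,\KL(\bP_\omega^T\|\bP_\mu^T)},\ C\sqrt{1+\Lambda(\omega)}\,\Psi(G^2A_T)\Bigr\},
\end{equation}
where $C$ is a universal constant. If Assumption~\ref{ass:stability} also holds, then with $\sigma_t^2:=\E_\omega s_t^2$,
\begin{equation}\label{eq:main}
\Gamma_T(\omega)\le\sum_{t=1}^{T-1}\{\sigma_t\alpha_t+L\alpha_t^2\}+\Rem_T(\omega).
\end{equation}
If $\mu=\delta_\omega$ and the $\Delta_t$ are integrable, then \eqref{eq:main} holds at $\omega$ with $\Rem_T(\omega)=0$ under Assumption~\ref{ass:stability} alone.
\end{theorem}

For $\mu=\delta_\omega$, condition \eqref{eq:ohn-stability} allows $s_t=L\mathsf W_2(\Pi_t,\delta_{\theta^\star})$, and \eqref{eq:main} is exactly \eqref{eq:ohn}. For any $\mu$, the remainder is $O(\Psi(A_T))$ at $\mu$-almost every $\omega$. It is then bounded if $A_T$ is bounded, and $o(A_T)$ otherwise. We may therefore choose $\mu$ so as to make $s_t$ small.

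\subsection{Sufficient conditions for predictive stability}

The envelope conditions of \citet[Theorem~2.4]{ohn2026} imply both of our assumptions. The stationary point required there is not needed.

\begin{theorem}[Sufficient conditions]\label{thm:sufficient}
Let $\Theta\subset\R^d$ be compact and convex, and let $\ell_t(\cdot;Z_t)$ be continuously differentiable near $\Theta$. Suppose that on $\Theta$ its oscillation, the norm of its gradient and the Lipschitz constant of its gradient are bounded by $\cG_t$-measurable variables $\bar D_t$, $\bar G_t$ and $\bar H_t$, respectively, with
\[
\E_\omega[\e^{\eta\bar D_t}(\bar H_t+\eta\bar G_t^2)\mid\cG_{t-1}]\le C_{\rm env}\qquad\text{for all $t$ and $\omega$.}
\]
Then for every $\mu$, Assumptions~\ref{ass:stability} and~\ref{ass:square} hold with $L=C_{\rm env}/2$, $G^2=C_{\rm env}/\eta$ and $s_t=\|b_t\|_{L^2(\Pi_t)}$, where
\[
b_t(\theta):=\E_\mu\biggl[\frac{\e^{-\eta\ell_{t+1}(\theta;Z_{t+1})}\nabla\ell_{t+1}(\theta;Z_{t+1})}{\int\e^{-\eta\ell_{t+1}(u;Z_{t+1})}\Pi_t(\dd u)}\biggm|\cG_t\biggr].
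\]
\end{theorem}

Even for a single law, $s_t$ can be much smaller than the contraction radius. The next result assumes the central condition of \citet{vanerven2015}, which holds for well-specified log loss with $\eta\le1$.

\begin{theorem}[A bound at every law without contraction]\label{thm:central}
Fix $\omega$. Let $\Theta\subset\R^d$ be compact and convex, let $\theta^\star\in\Theta$, and let $\Theta^r$ be the closed $r$-neighborhood of $\Theta$ for some $r>0$. Suppose that the gradients $\nabla\ell_t(\cdot;z)$ are bounded and Lipschitz on $\Theta^r$, with deterministic constants that do not depend on $t$ or $z$, and that
\[
\E_\omega\bigl[\e^{-\eta\{\ell_t(\theta;Z_t)-\ell_t(\theta^\star;Z_t)\}}\bigm|\cG_{t-1}\bigr]\le1\qquad\text{for all $\theta\in\Theta^r$ and $t\ge1$.}
\]
Then the excess risks $\rho_t:=\E_\omega[\sm_{t+1}(\Pi_t;Z_{t+1})-\ell_{t+1}(\theta^\star;Z_{t+1})]$ are nonnegative, and
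\[
\Gamma_T(\omega)\lesssim\sum_{t=1}^{T-1}\{\sqrt{\rho_t}\,\alpha_t+\alpha_t^2\}\le\sqrt{\fR_T^\omega(\Pi)\,A_T}+A_T.
\]
\end{theorem}

Condition \eqref{eq:ohn-stability} with $Q=\delta_{\theta^\star}$ gives $\rho_t\le L\varepsilon_t^2$, so this bound is never of larger order than \eqref{eq:ohn}. It can be of much smaller order.

\begin{example}
Let $Z_t$ be i.i.d.\ Bernoulli with log odds $\theta^2$. Take log loss, $\eta=1$, the uniform prior on $[-2,2]$ and true value $\theta^\star=1$. The posterior is symmetric, so $\varepsilon_t\ge1$. Restricting the prior to $|\theta-1|\le T^{-1/2}$ in \citet[Proposition~2.1]{ohn2026} gives $\fR_T(\Pi)\lesssim1+\log T$. For $\alpha_t\asymp t^{-1/2}$, the bound \eqref{eq:ohn} has order $\sqrt T$, while Theorem~\ref{thm:central} gives $O(\log T)$. The logarithmic bound holds in the same way for any smooth parametrization of the log odds, identifiable or not.
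\end{example}

\section{Well-specified Bayesian models}\label{sec:well}

\subsection{A quadratic price}

In this section $\Omega=\Theta$, $\mu=\Pi_0$, and the comparator under $\bP_\theta$ is $\theta$. The data may be dependent and $\Theta$ may be infinite-dimensional.

\begin{assumption}[Well-specified model]\label{ass:well}
We have $\eta=1$, $Z_t=(X_t,Y_t)$ and $\ell_t(\theta;(x,y))=-\log p_{\theta,t}(y|x)$. Here $p_{\theta,t}>0$ is the density under $\bP_\theta$ of $Y_t$ given $\cG_{t-1}$ and $X_t=x$, with respect to a common dominating measure. The law on $\cG_0$, the law $\nu_t$ of $X_t$ given $\cG_{t-1}$, and the law on $\cG_t$ given $(\cG_{t-1},Z_t)$ do not depend on $\theta$. For every history and all $\theta,\theta'$,
\begin{equation}\label{eq:kl-smooth}
\int\KL\bigl(p_{\theta,t}(\cdot|x)\,\|\,p_{\theta',t}(\cdot|x)\bigr)\nu_t(\dd x)\le L\,\mathsf d^2(\theta,\theta').
\end{equation}
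\end{assumption}

Inequality \eqref{eq:kl-smooth} is the case $Q=\delta_\theta$, $Q'=\delta_{\theta'}$ of \eqref{eq:ohn-stability} under $\bP_\theta$, with the same $L$.

\begin{theorem}[Quadratic price]\label{thm:well}
Under Assumption~\ref{ass:well}, $0\le k_{t+1}\le LW_t^2$. If Assumption~\ref{ass:square} also holds, then for all $\theta$ and $T$,
\begin{equation}\label{eq:well}
-\Rem_T(\theta)\le\Gamma_T(\theta)\le L\sum_{t=1}^{T-1}\alpha_t^2+\Rem_T(\theta),
\end{equation}
and the divergence in $\Rem_T(\theta)$ equals $\fR_T^\theta(\Pi)$. In particular, for $\Pi_0$-almost every $\theta$, the price is bounded if $\sum_t\alpha_t^2<\infty$ and is at most $(L+o(1))A_T$ otherwise. Moreover, with $\bar A_T:=\int A_T\,\dd\Pi_0$,
\begin{equation}\label{eq:l1}
\int|\Gamma_T|\,\dd\Pi_0\le L\bar A_T+G\bar A_T^{1/2}.
\end{equation}
\end{theorem}

\subsection{Truncated posteriors for exponential family sequences}

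Consider the model of \citet[Section~4]{ohn2026}. The contexts are i.i.d.\ with $\Pr(X_t=j)=p_j\asymp j^{-\mathfrak a}$, $\mathfrak a>1$. Given $X_t=j$, the response has density $\exp\{y\theta_j-\sA(\theta_j)\}$, where $\sA$ is finite on $\R$ and $0<\underline I\le\sA''\le\overline I$ on $[-B,B]$. Let $\Theta=[-B,B]^{\mathbb N}$ and $\mathsf d^2(\theta,\theta')=\sum_jp_j(\theta_j-\theta_j')^2$. The prior is a product whose $j$th factor has density proportional to $\exp[\kappa_j\{\sA'(0)u-\sA(u)\}]$ on $[-B,B]$, with $\kappa_j\asymp j^{1+2\mathfrak s}$ and $\mathfrak s>0$. The truncated posterior is $Q_t=\bigotimes_{j\le m}\Pi_{t,j}\otimes\bigotimes_{j>m}\Pi_{0,j}$. Put $\zeta:=\mathfrak a+2\mathfrak s+1$.

\begin{theorem}[Price of truncation]\label{thm:sequence}
If $m\ge T^{2/(2\zeta-1)}$, then $\int|\Gamma_T|\,\dd\Pi_0\lesssim Tm^{1/2-\zeta}$.
\end{theorem}

Memory of order $T^{2/(2\zeta-1)}$ thus reproduces the regret of exact Bayes up to an additive constant at prior-typical parameters. The guarantee in \citet[Theorem~4.7]{ohn2026}, which is uniform over a Sobolev ellipsoid, is $O(T^{1/\zeta})$.

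\section{Gibbs posteriors under almost every law}\label{sec:gibbs}

We now drop any link between the loss and the law of the data.

\subsection{General smooth losses}

\begin{assumption}[Smooth loss and i.i.d.\ data]\label{ass:iid}
The $Z_t$ are i.i.d.\ with law $P$ on a standard Borel space $\mathcal Z$. The field $\cG_t$ is generated by $Z_1,\dots,Z_t$ and by auxiliary variables that have a fixed law and are independent of the data. The set $\Theta\subset\R^d$ is compact and convex. The loss $\ell_t=\ell$ is fixed and continuously differentiable in $\theta$ near $\Theta$. For every $z$, its gradient is bounded by $G_0$ and $H_0$-Lipschitz on $\Theta$.
\end{assumption}

For a bounded measurable function $w$ on $\mathcal Z$, let $P^w(\dd z):=\e^{w(z)}P(\dd z)/P\e^w$.

\begin{definition}\label{def:ae}
A property holds for \emph{almost every law} if there is a centered Gaussian random element $w$ of a separable Banach space of bounded measurable functions on $\mathcal Z$ such that, for \emph{every} law $P_0$, the property holds for $P_0^w$ with probability one.
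\end{definition}

This is prevalence, applied to log densities. If $\mathcal Z$ is finite, Fubini's theorem shows that a measurable property of this kind holds at Lebesgue-almost every point of the simplex. The element $w$ that we construct depends only on $(\ell,\Theta,\eta)$, and it may be multiplied by any $\tau>0$. Our conclusions therefore hold after an arbitrarily small random perturbation of any law.

Let $\hP_t$ be the empirical measure of $Z_1,\dots,Z_t$, and write $\sm$ for $\sm_t$. The \emph{in-sample price} is
\[
\widehat\Gamma_T(P):=\sum_{t=1}^{T-1}\E_P\bigl[\hP_t\{\sm(Q_t;\cdot)-\sm(\Pi_t;\cdot)\}\bigr].
\]
It scores $Q_t$ and $\Pi_t$ on the observations from which they were computed.

\begin{theorem}[The price equals the in-sample price]\label{thm:insample}
Let Assumption~\ref{ass:iid} hold, and fix any approximation. For almost every law $P$ there is $C_P<\infty$ such that
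\[
|\Gamma_T(P)-\widehat\Gamma_T(P)|\le C_P\Psi(A_T)\qquad\text{for all $T$.}
\]
\end{theorem}

The theorem assumes no convexity, target parameter or contraction. Uniform convergence of $\hP_t$ to $P$ at rate $t^{-1/2}$ would give the error $\sum_tt^{-1/2}\alpha_t$. For $\alpha_t\asymp t^{-1/2}$ this has order $\log T$, the order of the regret itself. The error in Theorem~\ref{thm:insample} is then $O(\sqrt{\log T\,\log\log\log T})$.

\subsection{Strongly convex losses}

\begin{assumption}[Curvature]\label{ass:convex}
The set $\Theta$ has nonempty interior. On $\Theta$, each $\ell(\cdot;z)$ is $\lambda$-strongly convex, $\lambda>0$, and has a Hessian that is Lipschitz uniformly in $z$. The prior has density proportional to $\e^{-U_0}$ on $\Theta$, where $U_0:\R^d\to\R$ is convex and continuously differentiable.
\end{assumption}

Ridge-regularized logistic and square losses with bounded data are examples. Call $P$ \emph{regular} if the minimizer $\theta^\star$ of $\theta\mapsto P\ell(\theta;\cdot)$ lies in the interior of $\Theta$. For such $P$ put
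\[
H:=P\nabla^2\ell(\theta^\star;\cdot),\qquad J:=P[\nabla\ell(\theta^\star;\cdot)\nabla\ell(\theta^\star;\cdot)^\top],\qquad a_t:=m_{Q_t}-m_{\Pi_t}.
\]

\begin{theorem}[A formula for the price]\label{thm:exact}
Let Assumptions~\ref{ass:iid} and~\ref{ass:convex} hold, and fix any approximation. For almost every law $P$, if $P$ is regular, then there is $C_P<\infty$ such that the following hold for all $T$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\biggl|\Gamma_T(P)-\frac12\sum_{t=1}^{T-1}\E_P\Bigl[a_t^\top Ha_t+\tr\{(H-\eta J)(\Sigma_{Q_t}-\Sigma_{\Pi_t})\}\Bigr]\biggr|
\le C_P\biggl\{\Psi(A_T)+\sum_{t=1}^{T-1}\E_P\mathsf W_3^3(Q_t,\Pi_t)\biggr\}.
\]
\item If $\eta\le\lambda/G_0^2$, the learner $\bar Q_t:=\delta_{m_{Q_t}}$, which predicts with the approximate posterior mean, satisfies
\[
\fR_T^P(\bar Q)\le\fR_T^P(\Pi)+\frac{H_0}2\sum_{t=1}^{T-1}\alpha_t^2+C_P\Psi(A_T).
\]
\end{enumerate}
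\end{theorem}

The last sum in (i) is at most $\diam(\Theta)A_T$. If $\E_P\mathsf W_3^3(Q_t,\Pi_t)\lesssim t^{-3/2}$, it is bounded and (i) gives the price up to $o(\log T)$.

An error in the mean is charged only quadratically. An error in the covariance is charged linearly, with coefficient $H-\eta J$. For instance, shrinking $\Pi_t$ toward its mean by the factor $1-c$ gives the main term $-(c-c^2/2)\sum_t\E_P\tr\{(H-\eta J)\Sigma_{\Pi_t}\}$. For $c=1$ this is the effect of misspecification on plug-in prediction found by \citet{grunwald2005}. Under almost every law, this failure of the information equality is the only first-order effect.

\section{Exceptional parameters}\label{sec:exceptional}

\subsection{Hausdorff dimension}

We return to Assumption~\ref{ass:well} with $\mu=\Pi_0$, and let $\Theta$ be a closed subset of $\R^d$ with the Euclidean metric. When $\varepsilon_t\asymp\alpha_t\asymp t^{-1/2}$, the first-order term in \eqref{eq:ohn} has order $\sqrt{A_T\log T}$. Accordingly, for $x>0$ let $E_x$ be the set of $\theta$ at which $V_T(\theta)$ is finite, grows at most polynomially in $T$, and
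\[
\limsup_{T\to\infty}\frac{|I_T(\theta)|}{\sqrt{\{1+V_T(\theta)\}\log T}}\ge x.
\]
Under Assumption~\ref{ass:square} we have $V_T\le2G^2A_T$, so the growth condition is then automatic for bounded $\Theta$.

\begin{theorem}[Dimension of the exceptional set]\label{thm:dimension}
Let Assumption~\ref{ass:well} hold, and let $(\Delta_t)$ be conditionally square integrable under $\bP_{\Pi_0}$. Suppose that for every bounded $\Theta'\subset\Theta$ there is $c>0$ with $\Pi_0(B(\theta,r))\ge cr^d$ for $\theta\in\Theta'$ and $0<r\le1$. Then $\dim_{\rm H}E_x\le d-x^2$ for $0<x\le\sqrt d$, and $E_x$ is empty for $x>\sqrt d$.
\end{theorem}

\subsection{Matching lower bounds}

Let $Z_t$ be i.i.d.\ $\N(\theta,\mathrm{Id})$ on $\R^d$, with log loss, $\eta=1$ and $\Pi_0=\N(0,\mathrm{Id})$. Then $\Pi_t=\N(m_t,\mathrm{Id}/(t+1))$, where $m_t=(t+1)^{-1}\sum_{s\le t}Z_s$. A \emph{shift} is an approximation $Q_t=\N(m_t+a_t,\mathrm{Id}/(t+1))$ with $a_t$ a function of $Z_1,\dots,Z_t$ and $a_0=0$. Proposition~\ref{prop:transfer} and Theorem~\ref{thm:dimension} apply to every shift. As $\Theta$ is unbounded, we compare $V_T$ with $A_T$ directly and do not use Assumption~\ref{ass:square}.

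\begin{theorem}[Sharpness]\label{thm:sharp}
In this model the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $x\in(0,\sqrt d]$ there are a shift and a nonempty compact set of Hausdorff dimension $d-x^2$, at every point of which
\[
V_T\sim A_T\asymp\log T\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{I_T}{\sqrt{A_T\log T}}\ge x.
\]
In particular, $\dim_{\rm H}E_x=d-x^2$.
\item For $d=1$ there is a shift with $W_t\le t^{-1/2}$ such that $V_T\le A_T+O(1)$ at every $\theta$, and
\[
\limsup_{T\to\infty}\frac{I_T(\theta)}{\Psi(A_T(\theta))}>0\qquad\text{for Lebesgue-almost every $\theta$.}
\]
\end{enumerate}
\end{theorem}

Since $\Gamma_T\ge I_T$ here, part (i) shows that the first-order term is really paid on sets of every dimension below $d$. Part (ii) shows that the iterated logarithm in Proposition~\ref{prop:transfer} is necessary, although the interaction is an expectation over the data.

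\section{Conclusion}\label{sec:conclusion}

Posterior contraction is not needed to control the price of approximation. In well-specified models, square-summable Wasserstein errors preserve the regret of exact Bayes up to a constant at almost every parameter. For strongly convex Gibbs models, the only first-order effect under almost every law is a covariance error weighted by $H-\eta J$.

The results have limitations. The exceptional set depends on the algorithm, and Theorem~\ref{thm:sharp} shows that it cannot be removed. In infinite dimensions a fixed smoothness class can have prior probability zero, and on such a class only our bounds for every law are informative. The constants $C_P$ are not uniform in $P$. Finally, Section~\ref{sec:gibbs} uses independent observations and a finite-dimensional parameter, and we do not know how far it extends beyond them.

\appendix

\section{Proofs for Section~\ref{sec:main}}

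\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
Put $N_T:=\sum_{t\le T}(\Delta_t-k_t)$ and $S_T:=\sum_{t\le T}\{(\Delta_t-k_t)^2+2v_t\}/3$. Then $N_T^2\le3TS_T$, so $N_T$ is $\bP_\omega$-integrable when $V_T(\omega)<\infty$.

We use the inequality $\e^{y-y^2/6}\le1+y+y^2/3$, $y\in\R$, of \citet{delyon2009}. It holds because $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/\{9(1+y+y^2/3)\}$. Taking $y=\lambda(\Delta_t-k_t)$ gives
\[
\E_\mu\bigl[\e^{\lambda(\Delta_t-k_t)-\lambda^2(\Delta_t-k_t)^2/6}\bigm|\cG_{t-1}\bigr]\le1+\lambda^2v_t/3\le\e^{\lambda^2v_t/3}.
\]
Hence for every $\lambda\in\R$, $\exp(\lambda N_T-\lambda^2S_T/2)$ is a $\bP_\mu$-supermartingale started at $1$.

(i) The Donsker--Varadhan inequality gives $\lambda I_T-\lambda^2V_T/2\le\KL(\bP_\omega^T\|\bP_\mu^T)$ for every $\lambda\in\R$. Optimizing over $\lambda$ proves the claim.

(ii) For $j\in\mathbb Z$ let $\lambda_j:=(1+\delta)^j$, and let $q_j\propto(1+|j|)^{-2}$ sum to one. Then $\log(2/q_j)\le2+2\log(1+|j|)$. The process
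\[
\cE_T:=\sum_{j\in\mathbb Z}q_j\cosh(\lambda_jN_T)\,\e^{-\lambda_j^2S_T/2}
\]
is a nonnegative $\bP_\mu$-supermartingale with $\cE_0=1$ and $\cE_T\le\e^{3T/2}$. Let $\xi_T:=\max_{0\le t\le T}\log\cE_t$ and $\xi:=\sup_T\xi_T$. Ville's maximal inequality gives $\bP_\mu(\xi>x)\le\e^{-x}$. By monotone convergence $\Lambda(\omega)=\E_\omega\xi$. For $x\ge1$, Jensen's inequality therefore yields
\[
\mu(\Lambda>x)\le\int(\Lambda-x+1)_+\,\dd\mu\le\E_\mu(\xi-x+1)_+\le\e^{1-x}.
\]
For $x<1$ this bound is trivial.

At every sample point and for every $j$ we have $\lambda_j|N_T|\le\lambda_j^2S_T/2+\xi_T+\log(2/q_j)$. Taking $\bP_\omega$-expectations,
\begin{equation}\label{eq:grid}
|I_T|\le\frac{\lambda_jV_T}2+\frac{\Lambda_T+2+2\log(1+|j|)}{\lambda_j}.
\end{equation}
Let $b:=\Lambda_T+2\LL(V_T)+c_\delta$, with $c_\delta\ge1$ to be chosen, and let $\lambda_*:=\{2b/(1+V_T)\}^{1/2}$. Choose $j$ with $\lambda_*\le\lambda_j\le(1+\delta)\lambda_*$. For a constant $C_\delta$ depending only on $\delta$,
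\[
1+|j|\le C_\delta\{1+\log(1+V_T)\}\{1+\log(2b)\}.
\]
Take $c_\delta$ so large that $2+2\log C_\delta+2\log\{1+\log(2y)\}\le c_\delta+\delta y$ for all $y\ge1$. The numerator in the last term of \eqref{eq:grid} is then at most $(1+\delta)b$. Consequently,
\[
|I_T|\le(1+\delta)\{\lambda_*(1+V_T)/2+b/\lambda_*\}=(1+\delta)\sqrt{2b(1+V_T)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For $B\in\cG_t$, integrate the inequality $\E_\omega[\Delta_{t+1}^2\mathbf 1_B]\le G^2\E_\omega[W_t^2\mathbf 1_B]$ with respect to $\mu$. This shows that $\E_\mu[\Delta_{t+1}^2\mid\cG_t]\le G^2W_t^2$. Hence $|k_{t+1}|\le GW_t$ and $v_{t+1}\le G^2W_t^2$ almost surely under $\bP_\mu$. Set $k_{t+1}=v_{t+1}=0$ on the $\cG_t$-measurable null set where one of these bounds fails, or where the inequality of Assumption~\ref{ass:stability} fails if that assumption is in force. All these inequalities then hold everywhere. It follows that $\E_\omega(\Delta_{t+1}-k_{t+1})^2\le4G^2\alpha_t^2$. Since $W_0=0$,
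\[
V_T(\omega)\le2G^2A_T(\omega)\qquad\text{for every $\omega$.}
\]
Proposition~\ref{prop:transfer} with $\delta=1$ now gives \eqref{eq:two-sided}. Under Assumption~\ref{ass:stability}, the Cauchy--Schwarz inequality gives $K_T\le\sum_{t=1}^{T-1}(\sigma_t\alpha_t+L\alpha_t^2)$, and \eqref{eq:main} follows. If $\mu=\delta_\omega$, then $\Gamma_T(\omega)=K_T(\omega)$ by the tower property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sufficient}}

\begin{proof}
We use the interpolation from the proof of \citet[Theorem~2.4]{ohn2026}. Write $\ell=\ell_{t+1}(\cdot;Z_{t+1})$, and drop the index $t+1$ from the envelopes. Let $\gamma$ be a $\cG_t$-measurable optimal coupling of $\Pi_t$ and $Q_t$. For $(\theta,\theta')\sim\gamma$ put $h:=\theta'-\theta$ and $\theta_u:=\theta+uh$. Define
\[
f(u):=-\frac1\eta\log\int\e^{-\eta\ell(\theta_u)}\,\dd\gamma,\qquad u\in[0,1],
\]
so that $\Delta_{t+1}=f(1)-f(0)$. The probability measure $\gamma_u\propto\e^{-\eta\ell(\theta_u)}\gamma$ has density at most $\e^{\eta\bar D}$ with respect to $\gamma$. Hence $\int\|h\|^2\dd\gamma_u\le\e^{\eta\bar D}W_t^2$. Since $f'(u)=\int\langle\nabla\ell(\theta_u),h\rangle\,\dd\gamma_u$, the Cauchy--Schwarz inequality gives
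\begin{equation}\label{eq:pathwise-square}
\Delta_{t+1}^2\le\e^{\eta\bar D}\bar G^2W_t^2.
\end{equation}
This proves Assumption~\ref{ass:square}.

The function $f'$ is Lipschitz, and for almost every $u$,
\[
f''(u)=\int\partial_u^2\ell(\theta_u)\,\dd\gamma_u-\eta\Var_{\gamma_u}\{\partial_u\ell(\theta_u)\}\le\bar H\e^{\eta\bar D}W_t^2.
\]
Thus $\Delta_{t+1}\le f'(0)+\bar H\e^{\eta\bar D}W_t^2/2$. The envelope bound passes from the laws $\bP_\omega$ to $\bP_\mu$ as in the preceding proof. Since $\int\|\nabla\ell(\theta)\|\|h\|\,\dd\gamma_0\le\bar G\diam(\Theta)$, Fubini's theorem applies and gives
\[
\E_\mu[f'(0)\mid\cG_t]=\int\langle b_t(\theta),h\rangle\,\dd\gamma\le s_tW_t.
\]
This proves Assumption~\ref{ass:stability}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:central}}

\begin{proof}
Apply Theorems~\ref{thm:sufficient} and~\ref{thm:main} with $\Omega=\{\omega\}$. It suffices to show that $\sigma_t^2\lesssim\rho_t$. The last inequality of the theorem then follows from $\sum_{t=0}^{T-1}\rho_t=\fR_T^\omega(\Pi)$ and the Cauchy--Schwarz inequality.

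Let $\E_t$ denote expectation under a regular conditional law given $\cG_t$, and put
\[
g(\theta):=\e^{-\eta\{\ell_{t+1}(\theta;Z_{t+1})-\ell_{t+1}(\theta^\star;Z_{t+1})\}},\qquad \pi:=\Pi_tg,\qquad\varphi(\theta):=1-\E_tg(\theta).
\]
On $\Theta^r$, the function $g$ lies between two positive constants and has a bounded Lipschitz gradient, and $\varphi\ge0$. Choose a deterministic $C_1$ that exceeds both the Lipschitz constant of $\nabla\varphi$ and $\sup\|\nabla\varphi\|/r$. For $\theta\in\Theta$, the point $\theta-\nabla\varphi(\theta)/C_1$ lies in $\Theta^r$, and the value of $\varphi$ there is at most $\varphi(\theta)-\|\nabla\varphi(\theta)\|^2/(2C_1)$. Hence $\|\nabla\varphi\|^2\le2C_1\varphi$ on $\Theta$. From
\[
\eta b_t(\theta)=-\E_t[\nabla g(\theta)/\pi]=\nabla\varphi(\theta)+\E_t[(1-1/\pi)\nabla g(\theta)]
\]
we obtain $s_t^2\lesssim\Pi_t\varphi+\E_t(\pi-1)^2$. On the other hand, because $\pi$ is bounded,
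\[
\E_t[-\log\pi]=\Pi_t\varphi+\E_t[\pi-1-\log\pi]\gtrsim\Pi_t\varphi+\E_t(\pi-1)^2.
\]
The left-hand side has expectation $\eta\rho_t$, which completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:well}}

\subsection{Proof of Theorem~\ref{thm:well}}

\begin{proof}
The laws $\bP_\theta^t$ are mutually equivalent, with likelihood proportional to $\prod_{s\le t}p_{\theta,s}(Y_s|X_s)$. Under $\bP_{\Pi_0}$, the conditional density of $Y_{t+1}$ given $\cG_t$ and $X_{t+1}=x$ is therefore $\int p_{\theta,t+1}(\cdot|x)\Pi_t(\dd\theta)$. Hence
\[
k_{t+1}=\int\KL\Bigl(\int p_{\theta,t+1}(\cdot|x)\Pi_t(\dd\theta)\Bigm\|\int p_{\theta',t+1}(\cdot|x)Q_t(\dd\theta')\Bigr)\nu_{t+1}(\dd x)\ge0.
\]
Write both mixtures as integrals over an optimal coupling of $\Pi_t$ and $Q_t$. Joint convexity of the divergence and \eqref{eq:kl-smooth} give $k_{t+1}\le LW_t^2$. Thus $0\le K_T\le LA_T$, and \eqref{eq:well} follows from \eqref{eq:two-sided}. The product of the exact predictive densities is the marginal likelihood, so $\KL(\bP_\theta^T\|\bP_{\Pi_0}^T)=\fR_T^\theta(\Pi)$. The almost-everywhere assertions hold wherever $\Lambda(\theta)<\infty$.

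Finally, if $\bar A_T<\infty$, then $N_T=\sum_{t\le T}(\Delta_t-k_t)$ is a sum of martingale differences under $\bP_{\Pi_0}$ with $\E_{\Pi_0}N_T^2\le G^2\bar A_T$. So $\int|I_T|\,\dd\Pi_0\le\E_{\Pi_0}|N_T|\le G\bar A_T^{1/2}$, which proves \eqref{eq:l1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sequence}}

\begin{proof}
Assumption~\ref{ass:well} holds with $L=\overline I/2$. Both $Q_t$ and $\Pi_t$ are product measures, so
\[
W_t^2=\sum_jp_j\mathsf W_2^2(Q_{t,j},\Pi_{t,j})=\sum_{j>m}p_j\mathsf W_2^2(\Pi_{0,j},\Pi_{t,j}).
\]
Given $X_{t+1}=j$, apply \eqref{eq:pathwise-square} to the $j$th marginals, with $\bar G=\max_{[-B,B]}|\sA'|+|Y_{t+1}|$ and $\bar D=2B\bar G$. Since $\sA$ is finite on $\R$, the mean of $\e^{\bar D}\bar G^2$ is bounded uniformly over $\theta_j\in[-B,B]$. Averaging over $j$ proves Assumption~\ref{ass:square}, with $G$ independent of $m$.

The potential of $\Pi_{0,j}$ is $\beta_j$-strongly convex on an interval, where $\beta_j=\kappa_j\underline I$. Such a law has variance at most $1/\beta_j$ and satisfies $\mathsf W_2^2(\nu,\Pi_{0,j})\le(2/\beta_j)\KL(\nu\|\Pi_{0,j})$ for all $\nu$ \citep[see][]{bobkov2000}. The quantity $\E_{\Pi_0}\KL(\Pi_{t,j}\|\Pi_{0,j})$ is the mutual information between $\theta_j$ and the responses with context $j$, given the contexts. By convexity of the divergence in its second argument, it is at most
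\[
tp_j\iint\frac{\overline I}2(u-u')^2\,\Pi_{0,j}(\dd u)\Pi_{0,j}(\dd u')\le\frac{tp_j\overline I}{\beta_j}.
\]
Thus $\E_{\Pi_0}W_t^2\lesssim t\sum_{j>m}p_j^2\kappa_j^{-2}\lesssim tm^{1-2\zeta}$, and $\bar A_T\lesssim T^2m^{1-2\zeta}$. Since $T^2m^{1-2\zeta}\le1$, the claim follows from \eqref{eq:l1}.
\end{proof}

\section{Proofs for Section~\ref{sec:gibbs}}

\subsection{Supporting lemmas}

Call a class $\cF$ of measurable functions on $\mathcal Z$ \emph{small} if its members are bounded by a common constant $B$ and, for some $C_0$ and every $j\ge1$, it has a $2^{-j}$-net $\cF_j\subset\cF\cup\{0\}$ in the supremum norm with $\log|\cF_j|\le C_0j^2$.

Given a small class and $\tau>0$, put $c_j:=\tau2^{-j}/|\cF_j|$. Let $\mu$ be the law of independent standard normal variables $\omega=(\omega_{j,g})_{j\ge1,g\in\cF_j}$, on the full-measure set $\Omega$ where $\sum_{j,g}c_j|\omega_{j,g}|<\infty$. Define
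\begin{equation}\label{eq:probe}
w_\omega:=\sum_{j\ge1}\sum_{g\in\cF_j}c_j\,\omega_{j,g}\,g.
\end{equation}
This is a centered Gaussian element of the closed linear span of $\cF$, which is separable. Fix an arbitrary law $P_0$. Let $P_\omega:=P_0^{w_\omega}$, and let the data be i.i.d.\ $P_\omega$ under $\bP_\omega$. Write $\oP_t$ for the posterior mean of $P_\omega$ given $Z_1,\dots,Z_t$ under the prior $\mu$. It is the conditional law of $Z_{t+1}$ given $\cG_t$ under $\bP_\mu$.

\begin{lemma}[Square-summable merging]\label{lem:merge}
We have $\sum_{t\ge1}\E_\mu\|\oP_t-\hP_t\|_{\cF}^2<\infty$.
\end{lemma}

\begin{proof}
In this proof $\E$ refers to the joint law of $\omega\sim\mu$ and the data. The likelihood with respect to $P_0^{\otimes t}$ is $\mathcal L_t(\omega)=\prod_{s\le t}\{\e^{w_\omega(Z_s)}/P_0\e^{w_\omega}\}$. It satisfies
\[
\frac{\partial\mathcal L_t}{\partial\omega_{j,g}}=c_jt\,(\hP_tg-P_\omega g)\,\mathcal L_t,\qquad \mathcal L_t\le\e^{2t\|w_\omega\|_\infty}.
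\]
Since $\sum_{j,g}c_j=\tau$, Jensen's inequality bounds $\E\e^{a\|w_\omega\|_\infty}$ by $\E\e^{aB\tau|X|}<\infty$ for $a>0$ and $X\sim\N(0,1)$. We may therefore integrate by parts in the Gaussian coordinate $\omega_{j,g}$, which gives $\int\omega_{j,g}\mathcal L_t\,\dd\mu=\int(\partial\mathcal L_t/\partial\omega_{j,g})\,\dd\mu$. After division by $\int\mathcal L_t\,\dd\mu$ this reads
\[
c_jt\,(\hP_t-\oP_t)g=\E[\omega_{j,g}\mid Z_1,\dots,Z_t].
\]
The right-hand side has second moment at most one. Hence
\begin{equation}\label{eq:net}
\E\max_{g\in\cF_j}|(\hP_t-\oP_t)g|^2\le\frac{|\cF_j|}{c_j^2t^2}\le\frac{4^j\e^{3C_0j^2}}{\tau^2t^2}.
\end{equation}

We pass from the net to the class by chaining. For $f\in\cF$ choose $f_i\in\cF_i$ with $\|f-f_i\|_\infty\le2^{-i}$, so that $f-f_j=\sum_{i\ge j}(f_{i+1}-f_i)$ uniformly. The set $\mathcal D_i$ of increments $f_{i+1}-f_i$ has at most $\e^{2C_0(i+1)^2}$ elements, each bounded by $2^{1-i}$. Put
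\[
R_{t,j}:=\sum_{i\ge j}\max_{h\in\mathcal D_i}|(\hP_t-P_\omega)h|.
\]
Conditionally on $\omega$, Hoeffding's inequality and a union bound show that the $i$th maximum has $L^2$ norm $O(i2^{-i}t^{-1/2})$, uniformly in $\omega$. Thus $\E R_{t,j}^2\lesssim j^24^{-j}/t$. For every $f\in\cF$,
\[
|(\hP_t-\oP_t)(f-f_j)|=\bigl|\E[(\hP_t-P_\omega)(f-f_j)\mid Z_1,\dots,Z_t]\bigr|\le\E[R_{t,j}\mid Z_1,\dots,Z_t].
\]
Together with \eqref{eq:net}, this yields, uniformly in $j\ge1$,
\[
\E\|\oP_t-\hP_t\|_{\cF}^2\lesssim\frac{4^j\e^{3C_0j^2}}{t^2}+\frac{j^24^{-j}}t.
\]
Take $j=j_t:=\max\{1,\lfloor c\sqrt{\log t}\rfloor\}$, where $(\log4+3C_0)c^2=1/2$. The first term is then $O(t^{-3/2})$. If $j_t=j$, then $\log t\le(j+1)^2/c^2$, so $\sum_{t:j_t=j}t^{-1}\lesssim j^2$. The sum over $t$ of the second term is therefore at most a multiple of $\sum_jj^44^{-j}<\infty$.
\end{proof}

\begin{lemma}[Adaptively chosen functions]\label{lem:adaptive}
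Let $\cF$ be small. For $t\ge1$, let $f_t$ be a bounded $\cG_t$-measurable random function on $\mathcal Z$ that does not depend on the law of the data. Suppose that, for a constant $c$, $|\nu f_t|\le cW_t\|\nu\|_{\cF}$ for all finite signed measures $\nu$. Then for almost every law $P$ there is $C_P<\infty$ with
\[
\biggl|\sum_{t=1}^{T-1}\E_P[(P-\hP_t)f_t]\biggr|\le C_P\Psi(A_T)\qquad\text{for all $T$.}
\]
\end{lemma}

\begin{proof}
We verify Definition~\ref{def:ae} with the element \eqref{eq:probe}. Fix $P_0$. Taking $\nu=\delta_z$ shows that $\|f_t\|_\infty\le cBW_t$. Apply Proposition~\ref{prop:transfer}(ii) to $\Delta_1=0$ and $\Delta_{t+1}=f_t(Z_{t+1})$, with $k_{t+1}=\oP_tf_t$ and $v_{t+1}=\Var_{\oP_t}(f_t)$. Then $V_T\le2c^2B^2A_T$, and
\[
\biggl|\sum_{t=1}^{T-1}\E_\omega[(P_\omega-\oP_t)f_t]\biggr|=|I_T(\omega)|\lesssim\sqrt{1+\Lambda(\omega)}\,\Psi(A_T).
\]
By the Cauchy--Schwarz inequality,
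\[
\biggl|\sum_{t=1}^{T-1}\E_\omega[(\oP_t-\hP_t)f_t]\biggr|\le c\sqrt{A_T}\,\Bigl(\sum_{t\ge1}\E_\omega\|\oP_t-\hP_t\|_{\cF}^2\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:merge}, the last series is finite for $\mu$-almost every $\omega$. So is $\Lambda(\omega)$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:insample}}

\begin{proof}
Put $f_t:=\sm(Q_t;\cdot)-\sm(\Pi_t;\cdot)$, so that $\Gamma_T-\widehat\Gamma_T=\sum_{t=1}^{T-1}\E_P[(P-\hP_t)f_t]$. We construct a small class for which Lemma~\ref{lem:adaptive} applies.

Adding a function of $z$ to the loss changes neither $\Pi_t$ nor $f_t$. Fix $\theta_0\in\Theta$, put $D:=1+G_0\diam(\Theta)$, and replace $\ell(\theta;z)$ by $\ell(\theta;z)-\ell(\theta_0;z)+D$. Then
\[
\phi(\theta;z):=1-\e^{-\eta\ell(\theta;z)}\in[0,r],\qquad r:=1-\e^{-2\eta D}\in(0,1).
\]
The gradient of $\phi$ is bounded and Lipschitz in $\theta$, uniformly in $z$. Let $\cF$ consist of the functions
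\[
r^{-n/2}\,\partial_i\phi(\vartheta_0;\cdot)\prod_{l=1}^n\phi(\vartheta_l;\cdot),\qquad n\ge0,\quad1\le i\le d,\quad\vartheta_0,\dots,\vartheta_n\in\Theta.
\]
A function of order $n$ has supremum norm $O(r^{n/2})$. As a function of $(\vartheta_0,\dots,\vartheta_n)$, with the metric $\max_l\|\vartheta_l-\vartheta_l'\|$, it is Lipschitz with constant $O((n+1)r^{n/2})$, which is bounded in $n$. All functions of order greater than $C_1j$ are within $2^{-j}$ of zero, for a suitable $C_1$. The others are covered to accuracy $2^{-j}$ by at most $d(C_1j+1)(C_22^j)^{d(C_1j+1)}$ members of $\cF$. Hence $\cF$ is small.

Let $\gamma$, $h$ and $\theta_u$ be as in the proof of Theorem~\ref{thm:sufficient}, and let $R_u$ be the law of $\theta_u$. Differentiating $\sm(R_u;z)=-\eta^{-1}\log\{1-R_u\phi(\cdot;z)\}$ and expanding a geometric series gives
\[
f_t(z)=\frac1\eta\sum_{n\ge0}\int_0^1\!\!\iint\langle\nabla\phi(\theta_u;z),h\rangle\prod_{l=1}^n\phi(\vartheta_l;z)\;R_u^{\otimes n}(\dd\vartheta)\,\dd\gamma\,\dd u.
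\]
The series converges absolutely and uniformly in $z$. For a finite signed measure $\nu$, Fubini's theorem yields
\[
|\nu f_t|\le\frac1\eta\sum_{n\ge0}r^{n/2}\|\nu\|_{\cF}\int\sum_{i=1}^d|h_i|\,\dd\gamma\le\frac{\sqrt d}{\eta(1-\sqrt r)}\,W_t\|\nu\|_{\cF}.
\]
Lemma~\ref{lem:adaptive} now proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Write $m_t:=m_{\Pi_t}$, $x:=\theta-\theta^\star$ and $U_t(\theta):=U_0(\theta)+\eta t\hP_t\ell(\theta;\cdot)$. Constants may depend on the regular law $P$.

\begin{lemma}[Moments and approximate stationarity]\label{lem:moments}
Under Assumptions~\ref{ass:iid} and~\ref{ass:convex}, every regular $P$ satisfies
\[
\E_P\Pi_t\|x\|^4\lesssim t^{-2},\qquad\E_P\|\hP_t\nabla\ell(m_t;\cdot)\|^2\lesssim t^{-2}.
\]
\end{lemma}

\begin{proof}
The first bound adapts \citet[Lemma~B.1]{ohn2026} to fourth moments. By convexity of $\Theta$, the field $\|x\|^2x\,\e^{-U_t}$ has nonnegative outward flux through $\partial\Theta$. The divergence theorem gives
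\[
\Pi_t[\|x\|^2\langle x,\nabla U_t\rangle]\le(d+2)\Pi_t\|x\|^2.
\]
Let $\beta:=\eta\lambda t$, $g:=\|\nabla U_t(\theta^\star)\|$ and $y:=(\Pi_t\|x\|^4)^{1/4}$. Strong convexity gives $\langle x,\nabla U_t\rangle\ge\beta\|x\|^2-g\|x\|$. Hence $\beta y^4\le(d+2)y^2+gy^3$, and so $y\le g/\beta+\{(d+2)/\beta\}^{1/2}$. The vectors $\nabla\ell(\theta^\star;Z_s)$ are independent, bounded and centered, so $\E_Pg^4\lesssim t^2$. This proves the first bound.

For the second, take a smooth $\chi:\R^d\to[0,1]$ that equals one near $\theta^\star$ and has compact support in the interior of $\Theta$. Integration by parts gives $\Pi_t[\chi\nabla U_t]=\Pi_t[\nabla\chi]$. Since $1-\chi\lesssim\|x\|^2$ and $\|\nabla U_t\|\lesssim t$ on $\Theta$, we get $\|\Pi_t\nabla U_t\|\lesssim1+t\,\Pi_t\|x\|^2$. As $\nabla U_0$ is bounded on $\Theta$, it follows that
\[
\Bigl\|\int\hP_t\nabla\ell(\theta;\cdot)\,\Pi_t(\dd\theta)\Bigr\|\lesssim t^{-1}+\Pi_t\|x\|^2.
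\]
Expand the integrand about $m_t$. The linear term integrates to zero. By the Lipschitz property of the Hessian, the integral differs from $\hP_t\nabla\ell(m_t;\cdot)$ by $O(\Pi_t\|\theta-m_t\|^2)$, which is $O(\Pi_t\|x\|^2)$. Squaring and using the first bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The class $\cF:=\{\partial_i\ell(\theta;\cdot):\theta\in\Theta,\ i\le d\}$ is small, since it is bounded and Lipschitz in a $d$-dimensional parameter. Put $f_t:=\langle a_t,\nabla\ell(m_t;\cdot)\rangle$, which does not depend on $P$. Because $\|a_t\|\le W_t$, Lemma~\ref{lem:adaptive} applies with $c=\sqrt d$. Let $P$ be a regular law at which its conclusion holds. By Lemma~\ref{lem:moments}, $\sum_{t<T}\E_P|\hP_tf_t|\lesssim\sum_{t<T}\alpha_t/t\lesssim\sqrt{A_T}$. Therefore
\begin{equation}\label{eq:cross}
\biggl|\sum_{t=1}^{T-1}\E_P\langle a_t,P\nabla\ell(m_t;\cdot)\rangle\biggr|\lesssim\Psi(A_T).
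\end{equation}

(i) We have $P\nabla\ell(m_t;\cdot)=H(m_t-\theta^\star)+O(\|m_t-\theta^\star\|^2)$. The error has $L^2$ norm $O(1/t)$ by Lemma~\ref{lem:moments}. Hence \eqref{eq:cross} gives
\begin{equation}\label{eq:cross2}
\biggl|\sum_{t=1}^{T-1}\E_P[a_t^\top H(m_t-\theta^\star)]\biggr|\lesssim\Psi(A_T).
\end{equation}
Fix $z$ and a probability measure $Q$ on $\Theta$, and put $Y(\theta):=\ell(\theta;z)-\ell(\theta^\star;z)$. The third derivative of $u\mapsto\log Q\e^{-uY}$ is, up to sign, a third central moment of $Y$ under a tilt of $Q$. For $u\in[0,\eta]$ the tilt has uniformly bounded density, so this derivative is $O(Q|Y|^3)=O(Q\|x\|^3)$. Taylor's formula gives
\[
\sm(Q;z)-\ell(\theta^\star;z)=QY-\frac\eta2\Var_Q(Y)+O(Q\|x\|^3).
\]
Insert $Y=\langle\nabla\ell(\theta^\star;z),x\rangle+\frac12x^\top\nabla^2\ell(\theta^\star;z)x+O(\|x\|^3)$. Since $Q\|x\|\,Q\|x\|^2\le Q\|x\|^3$ and $\Theta$ is bounded,
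\[
\Var_Q(Y)=\nabla\ell(\theta^\star;z)^\top\Sigma_Q\nabla\ell(\theta^\star;z)+O(Q\|x\|^3).
\]
All error terms are uniform in $z$ and $Q$. Integrating over $P$ and using $P\nabla\ell(\theta^\star;\cdot)=0$, we obtain
\[
P\sm(Q;\cdot)-P\ell(\theta^\star;\cdot)=\frac12(m_Q-\theta^\star)^\top H(m_Q-\theta^\star)+\frac12\tr\{(H-\eta J)\Sigma_Q\}+O(Q\|x\|^3).
\]
Subtract the case $Q=\Pi_t$ from the case $Q=Q_t$, and use $Q_t\|x\|^3\le4\Pi_t\|x\|^3+4\mathsf W_3^3(Q_t,\Pi_t)$. This gives
\begin{align*}
\E_P[\Delta_{t+1}\mid\cG_t]
&=\frac12a_t^\top Ha_t+\frac12\tr\{(H-\eta J)(\Sigma_{Q_t}-\Sigma_{\Pi_t})\}+a_t^\top H(m_t-\theta^\star)\\
&\quad+O\bigl(\Pi_t\|x\|^3+\mathsf W_3^3(Q_t,\Pi_t)\bigr).
\end{align*}
By Lemma~\ref{lem:moments}, $\E_P\Pi_t\|x\|^3\lesssim t^{-3/2}$, which is summable. Taking expectations, summing over $t$ and using \eqref{eq:cross2} and $\Psi\ge1$ proves (i).

(ii) If $\eta\le\lambda/G_0^2$, then $\nabla^2\ell\succeq\eta\nabla\ell\nabla\ell^\top$, so $\e^{-\eta\ell(\cdot;z)}$ is concave. Jensen's inequality gives $\ell(m_t;z)\le\sm(\Pi_t;z)$. Hence for all $t\ge0$,
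\[
\ell(m_{Q_t};z)\le\sm(\Pi_t;z)+\langle a_t,\nabla\ell(m_t;z)\rangle+\frac{H_0}2W_t^2.
\]
Put $z=Z_{t+1}$, take expectations, sum over $t$ and apply \eqref{eq:cross}.
\end{proof}

\section{Proofs for Section~\ref{sec:exceptional}}

\subsection{Proof of Theorem~\ref{thm:dimension}}

\begin{proof}
By countable stability of Hausdorff dimension, it suffices to treat $E_x\cap\Theta'$ for a bounded $\Theta'$. Fix $\delta,\gamma\in(0,1)$ and $0<y<x^2/\{2(1+\delta)^2\}$, and take $\xi_T$ and $\Lambda_T$ from Proposition~\ref{prop:transfer}(ii). If $\theta\in E_x$, then $\LL(V_T(\theta))=o(\log T)$, and so $\limsup_T\Lambda_T(\theta)/\log T>y$. Since $\Lambda_T$ is nondecreasing in $T$, every point of $E_x\cap\Theta'$ belongs to infinitely many of the sets
\[
F_n:=\{\theta\in\Theta':\Lambda_{4^n}(\theta)\ge yn\log4\}.
\]

Fix $n$ and put $T=4^n$. Let $\theta_1,\dots,\theta_M$ be a maximal $2^{1-n}$-separated subset of $F_n$. The open balls $B_i:=B(\theta_i,2^{-n})$ are disjoint. Let $\mu_i:=\Pi_0(\cdot\mid B_i)$. The chain rule and \eqref{eq:kl-smooth} give $\KL(\bP_\theta^T\|\bP_{\theta'}^T)\le LT\|\theta-\theta'\|^2$. By convexity, $\KL(\bP_{\theta_i}^T\|\bP_{\mu_i}^T)\le L$. The Donsker--Varadhan inequality then yields
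\[
\E_{\mu_i}\e^{\gamma\xi_T}\ge\e^{\gamma\Lambda_T(\theta_i)-L}\ge\e^{-L}4^{\gamma yn}.
\]
On the other hand, the exponential tail of $\xi_T$ gives
\[
\sum_{i=1}^M\Pi_0(B_i)\,\E_{\mu_i}\e^{\gamma\xi_T}\le\E_{\Pi_0}\e^{\gamma\xi_T}\le\frac1{1-\gamma}.
\]
As $\Pi_0(B_i)\ge c2^{-nd}$, we conclude that $M\lesssim2^{n(d-2\gamma y)}$.

By maximality, $F_n$ is covered by $M$ balls of radius $2^{1-n}$. If $d-2\gamma y<0$, then $F_n$ is empty for large $n$. Otherwise, for $s>d-2\gamma y$, the covers of the sets $F_n$ with $n\ge n_0$ cover $E_x\cap\Theta'$, and the sum of the $s$th powers of their diameters tends to zero as $n_0\to\infty$. Hence $\dim_{\rm H}(E_x\cap\Theta')\le d-2\gamma y$. The quantity $2\gamma y$ can be taken arbitrarily close to $x^2$, which proves both assertions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The first step is a form of the identity of \citet{duncan1970} and its mismatched version \citep{weissman2010}.

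\begin{lemma}[Estimation on a thin set]\label{lem:thin}
Let $\rho$ be a probability measure on a compact set $\mathcal K\subset\R^d$ with $\rho(B(\theta,r))\ge cr^D$ for all $\theta\in\mathcal K$ and $0<r\le1$, where $c>0$. There are estimators $\widetilde m_t=\widetilde m_t(Z_1,\dots,Z_t)$, with values in the convex hull of $\mathcal K$, such that
\[
\sum_{t=1}^T\E_\theta\|\widetilde m_t-\theta\|^2\le D\log T+O(1)\qquad\text{for all $\theta\in\mathcal K$.}
\]
\end{lemma}

\begin{proof}
Realize $Z_t$ as $Y_t-Y_{t-1}$, where $Y_s=\theta s+B_s$ and $B$ is a standard Brownian motion in $\R^d$. Let $\widehat m_s$ be the posterior mean under the prior $\rho$ given $Y$ on $[0,s]$. Put
\[
\mathcal L_s:=\int\exp\{\langle\vartheta-\theta,B_s\rangle-s\|\vartheta-\theta\|^2/2\}\,\rho(\dd\vartheta).
\]
It\^o's formula gives $\dd\log\mathcal L_s=\langle\widehat m_s-\theta,\dd B_s\rangle-\frac12\|\widehat m_s-\theta\|^2\dd s$. Since $\widehat m_s$ is bounded,
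\[
\int_0^T\E_\theta\|\widehat m_s-\theta\|^2\,\dd s=-2\E_\theta\log\mathcal L_T\le-2\log\rho(B(\theta,T^{-1/2}))+1\le D\log T+O(1).
\]
For the first inequality we restricted the integral defining $\mathcal L_T$ to $B(\theta,T^{-1/2})$ and used Jensen's inequality. Define $\widetilde m_t:=\E_\theta[\int_{t-1}^t\widehat m_s\,\dd s\mid Z_1,\dots,Z_t]$. Given its values at integer times, $Y$ consists of Brownian bridges whose law does not involve $\theta$. So $\widetilde m_t$ does not depend on $\theta$, and another application of Jensen's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $u_t:=m_t-\theta$ and $q_t:=(t+1)/(t+2)$. For a shift, $W_t=\|a_t\|$, and the two predictive laws are Gaussian with covariance $q_t^{-1}\mathrm{Id}$. Thus
\[
k_{t+1}=\frac{q_t}2\|a_t\|^2,\qquad\Delta_{t+1}-k_{t+1}=-q_t\langle a_t,Z_{t+1}-m_t\rangle,\qquad v_{t+1}=q_t\|a_t\|^2.
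\]
Consequently,
\begin{equation}\label{eq:gauss}
I_T=\sum_{t=1}^{T-1}q_t\E_\theta\langle a_t,u_t\rangle,\qquad
V_T=\sum_{t=1}^{T-1}\E_\theta\Bigl[\frac{q_t^2+2q_t}3\|a_t\|^2+\frac{q_t^2}3\langle a_t,u_t\rangle^2\Bigr].
\end{equation}
For fixed $\theta$ we have $\E_\theta\|u_t\|^2=(\|\theta\|^2+td)/(t+1)^2$ and $\E_\theta\|u_t\|^4\lesssim t^{-2}$.

(i) Let $D:=d-x^2\in[0,d)$. If $D>0$, let $\mathcal K$ be the product of $d$ copies of the symmetric Cantor set with contraction ratio $2^{-d/D}$, and let $\rho$ be its natural measure. If $D=0$, let $\mathcal K$ be a point. In both cases $\rho(B(\theta,r))\asymp r^D$ for $\theta\in\mathcal K$ and $r\le1$, and $\dim_{\rm H}\mathcal K=D$. Take $\widetilde m_t$ from Lemma~\ref{lem:thin} and set $a_t:=m_t-\widetilde m_t$.

Fix $\theta\in\mathcal K$ and put $e_t:=\widetilde m_t-\theta$, so that $a=u-e$. Use the inner product $\langle a,u\rangle_T:=\sum_{t=1}^{T-1}\E_\theta\langle a_t,u_t\rangle$ and its norm $\|\cdot\|_T$. Then
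\[
\|u\|_T^2=d\log T+O(1),\qquad\|e\|_T^2\le D\log T+O(1).
\]
Since $D<d$, the triangle inequality gives $A_T=\|a\|_T^2\asymp\log T$. For large $T$, the inequality between the arithmetic and geometric means gives
\[
\langle a,u\rangle_T=\frac{\|a\|_T^2+(\|u\|_T^2-\|e\|_T^2)}2\ge\sqrt{A_T}\,\sqrt{x^2\log T-O(1)}.
\]
Also $|I_T-\langle a,u\rangle_T|\lesssim\sum_{t<T}\alpha_tt^{-3/2}\lesssim\sqrt{A_T}$. This proves the lower bound on $I_T$. Finally, $e_t$ is bounded, so
\[
\sum_{t<T}\E_\theta\langle a_t,u_t\rangle^2\lesssim\sum_{t<T}\E_\theta\bigl[\|u_t\|^4+\|e_t\|\|u_t\|^2\bigr]\lesssim1+\|e\|_T=o(A_T).
\]
As $q_t\to1$ and $A_T\to\infty$, \eqref{eq:gauss} yields $V_T\sim A_T$. Hence $\mathcal K\subset E_x$, and Theorem~\ref{thm:dimension} gives the equality of dimensions.

(ii) Let $\bar Z_t$ be the sample mean, and set
\[
a_t:=t^{-1/2}\sin(2^j\bar Z_t)\qquad\text{for }4^j\le t<4^{j+1},\quad j\ge0.
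\]
Then $A_T\le1+\log T$, and $V_T\le A_T+O(1)$ by \eqref{eq:gauss}. We have $q_tu_t=\{t(\bar Z_t-\theta)-\theta\}/(t+2)$. Gaussian integration by parts gives
\[
t\,\E_\theta[(\bar Z_t-\theta)\sin(2^j\bar Z_t)]=2^j\e^{-4^j/(2t)}\cos(2^j\theta).
\]
Therefore
\[
I_{4^n}(\theta)=\sum_{j=0}^{n-1}\beta_j\cos(2^j\theta)+O(|\theta|),\qquad
\beta_j:=\sum_{t=4^j}^{4^{j+1}-1}\frac{2^j\e^{-4^j/(2t)}}{\sqrt t\,(t+2)}\longrightarrow\int_1^4y^{-3/2}\e^{-1/(2y)}\,\dd y>0.
\]
We use the law of the iterated logarithm of \citet{weiss1959}. Let $n_j$ be positive integers with $\inf_jn_{j+1}/n_j>1$, and put $B_n^2:=\frac12\sum_{j<n}\beta_j^2$. If $B_n\to\infty$ and $\max_{j<n}|\beta_j|=o(B_n/\sqrt{\log\log B_n})$, then
\[
\limsup_{n\to\infty}\frac{\sum_{j<n}\beta_j\cos(n_j\theta)}{\sqrt{2B_n^2\log\log B_n}}=1\qquad\text{for almost every $\theta$.}
\]
Here $n_j=2^j$, the $\beta_j$ are bounded and $B_n^2\asymp n$, so the hypotheses hold. Since $\Psi(A_{4^n})\lesssim\sqrt{n\log\log n}$ for large $n$, the claim follows.
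\end{proof}

\end{document}
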